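\documentclass[11pt]{article}

\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bbR{\mathbb{R}}
\def\sG{\mathsf{G}}
\def\sP{\mathsf{P}}
\def\ih{{\hat\imath}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sweep}{\operatorname{Sweep}}

\begin{document}
\thispagestyle{empty}

\noindent {\sc \LARGE Finding a Nonzero Entry Based on Linear Measurements}

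\bigskip
\noindent
An unknown vector $\bx \in \bbR^n$ is observed through adaptive linear measurements of total energy $m$, in standard Gaussian noise. Arias-Castro showed that one can tell that $\bx \neq 0$ as soon as $(m/n)\|\bx\|^2$ is large, without knowing the sparsity, and often much sooner if $\bx$ is nonnegative. We ask what it takes to back up such an alarm by pointing at a single nonzero entry. If the magnitudes of the entries are known, what matters is that $(m/n)\|\bx\|_*^2$ be large, where $\|\cdot\|_*$ is the weak $\ell_2$ quasi-norm. If they are not known, we show that this quantity must be of order $(\log n)^{2/3}$, that this order suffices, and that nonnegativity is of no help. When the nonzero entries share an unknown magnitude, the factor is $\log\log n$, and it disappears if they are positive. The information bounds rest on an invariance principle for sparse vectors that are measured adaptively.
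\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\label{sec:intro}

Suppose that a vector $\bx \in \bbR^n$ is accessible through measurements
\begin{equation} \label{model}
y_t = \langle \ba_t, \bx\rangle + z_t, \quad t = 1, \dots, D, \qquad \sum_t \|\ba_t\|^2 \le m,
\end{equation}
where the $z_t$'s are i.i.d.~standard normal. Each $\ba_t$ may depend on the past and on auxiliary randomness, and $D$ is finite but otherwise unrestricted. This is the setting of \cite[Section 4.1]{AC}. In that paper, Arias-Castro proves that the energy $m$ needed to detect $\bx$ is of order $n/\|\bx\|^2$ in general and $n/(\sum_i x_i)^2$ for nonnegative vectors. His tests use no information on the number or the sizes of the nonzero entries. He recommends that a surveillance system detect first and localize afterwards.

Those tests pool all the coordinates, so they do not say where the event is. We study the most modest form of localization, which is to name {\em one} index $i$ with $x_i \neq 0$. Which norm governs this task? And can it be performed, like detection, at no loss when the shape of $\bx$ is unknown?

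The norm turns out to be $\|\bx\|_* = \max_k \sqrt{k}\, |x|_{(k)}$, where $|x|_{(1)} \ge |x|_{(2)} \ge \cdots$ are the ordered magnitudes. The answer to the second question is no. The table gives the minimax energy, up to constant factors, in units of $n/\|\bx\|_*^2$.

\begin{center}
\begin{tabular}{l|cc}
what is known about the nonzero entries & nonnegative & arbitrary signs \\ \hline
their magnitudes (they are $o(n)$ in number) & $1$ & $1$ \\
that they have the same magnitude & $1$ & $\log\log n$ \\
nothing & $(\log n)^{2/3}$ & $(\log n)^{2/3}$
\end{tabular}
\end{center}

\subsection{Related work}

When $\bx$ has exactly one nonzero entry, of size $\mu$, the energy needed is of order $n/\mu^2$. This follows from the information bounds in \cite{ACD, CBS} and from compressive binary search \cite{CBS}, as sharpened by Malloy and Nowak \cite{MN}. For vectors with several nonzero entries, this literature aims at recovering all or most of the support.

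When coordinates are measured one at a time and the nonzero entries are equal, our task is the Gaussian version of the search for a rare distribution or a biased coin \cite{MTN, CK}; see also Castro \cite{Castro}. With $S$ entries of size $\mu$, both known, its cost is of order $n/(S\mu^2)$. Jamieson, Haas and Recht \cite{JHR} treat unknown $S$ and $\mu$, at the expense of logarithmic factors. These are the closest results we know of. Their lower bounds do not apply to \eqref{model}, where one measurement can gauge many entries that are individually far too small to be seen. The $\log\log n$ bound of Price and Woodruff \cite{PW} concerns a different problem, in which the noise is part of the signal and measurements are counted.

Our procedures are assembled from known tools: median elimination \cite{EMM}, an equal division of effort among scales in the manner of Levin (see \cite{Gol}), subsampling with randomly shifted magnitude classes \cite{IW}, and probabilistic bisection \cite{BZ}. We also use the fact that a Euclidean norm is much cheaper to estimate than the vector itself, which Maiti, Xu and Jamieson \cite{MXJ} established with a different estimator and used in a similar way to select a region in a linear bandit. Our invariance principle is a variant of Lindeberg's replacement method.

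\subsection{Notation and terminology}

A procedure takes measurements as in \eqref{model} and returns an index $\ih$. Its risk over a class $\cX$ is $\sup_{\bx \in \cX} \P_\bx(x_\ih = 0)$. For any prior $\pi$, the risk is at least
\begin{equation} \label{bayes}
1 - \P_\pi(x_\ih \ne 0) - \pi(\bx \notin \cX).
\end{equation}
Replacing $(\bx, m)$ with $(\bx/r, mr^2)$ leaves the problem unchanged. We write $\|\cdot\|$ for the Euclidean norm, $\be_i$ for the basis vectors and ${\bf 1}$ for their sum. Note that
\begin{equation} \label{weak}
\max_i |x_i| \le \|\bx\|_* \le \|\bx\|, \qquad \#\{i : |x_i| \ge \mu\} \le \|\bx\|_*^2/\mu^2 .
\end{equation}
The {\em mass} of a set of entries is the sum of their squares; the word {\em energy} is reserved for measurements. The letter $C$ denotes absolute constants and $C_\delta$ constants depending only on $\delta \in (0,1)$. Terms $o(1)$ depend only on $n$, and $n \ge 3$ throughout. The total variation distance is the largest difference between the probabilities of an event.

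\subsection{Content}

Section~\ref{sec:known} treats vectors with known magnitudes. Section~\ref{sec:general} contains the main result, on general vectors. Section~\ref{sec:flat} deals with vectors whose nonzero entries have a common magnitude. In each section, a procedure is followed by a matching information bound. Section~\ref{sec:discussion} is a discussion.

\section{Vectors with known magnitudes}
\label{sec:known}

If we know what size of entry to look for, we may draw enough coordinates to include one and then hold a tournament among them. The tournament is median elimination \cite{EMM}, which we need under a variance assumption only.

\begin{lem} \label{lem:me}
Suppose that each of $N$ unknown numbers can be estimated repeatedly and independently, without bias and with variance at most $\sigma^2$. For $\eps \le \sigma$, a total of $C_\delta N \sigma^2/\eps^2$ estimates suffices to select, with probability at least $1-\delta$, a number within $\eps$ of the largest.
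\end{lem}

\begin{proof}
In round $l = 1, 2, \dots$, average $C_\delta l^6 \sigma^2/\eps^2$ fresh estimates of each surviving number and keep the better half, rounded up, until one is left. By Chebyshev's inequality, each average is off by more than $\eps/(4l^2)$ with probability at most $\delta/(6l^2)$. The largest surviving number can drop by more than $\eps/(2l^2)$ only if its own average is off or all the retained averages are. By Markov's inequality, this has probability at most $\delta/(2l^2)$. Sum over $l$, noting that round $l$ involves at most $2^{2-l}N$ numbers.
\end{proof}

Fix $\delta$. For $0 < \alpha \le \beta$ and $0 < w \le n\alpha^2$, the routine $\Sweep(\alpha, \beta, w)$ does the following for each $\mu \in \{\alpha, 2\alpha, 4\alpha, \dots\} \cap [\alpha, \beta]$. It draws $N_\mu = \lceil 4n\mu^2/(\delta w) \rceil$ independent uniform indices $i$. It applies Lemma~\ref{lem:me} to the $2N_\mu$ numbers $\pm x_i$, using the measurement vectors $\pm\be_i/\mu$ and $\eps = \mu/2$. It then measures the winning coordinate once more, with energy $16 N_\mu/(\delta\mu^2)$, and {\em accepts} it if the resulting estimate exceeds $\mu/4$ in absolute value. All our procedures run one or more sweeps and return any accepted index, or an arbitrary index if there is none.

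\begin{prp} \label{prp:sweep}
$\Sweep(\alpha,\beta,w)$ uses energy at most $C_\delta (n/w) \log(2\beta/\alpha)$. It accepts a zero entry with probability at most $\delta w/(n\alpha^2)$. It accepts some entry with probability at least $1 - 3\delta$ if
\begin{equation} \label{sweep}
\sum_{i : |x_i| \ge \alpha} \min(x_i^2, \beta^2) \ge w.
\end{equation}
\end{prp}

If the magnitudes are known and $k$ attains the maximum defining $\|\bx\|_*$, we take $\alpha = \beta = |x|_{(k)}$ and $w = \|\bx\|_*^2$. This gives risk at most $4\delta$ with energy $C_\delta n/\|\bx\|_*^2$. If we only know that $\|\bx\|^2 \ge 2w$, then \eqref{sweep} holds with $\alpha = \sqrt{w/n}$ and $\beta = \sqrt{w}$. We call this choice the {\em full sweep} with mass $w$. Its energy is at most $C_\delta (n/w)\log n$.

\begin{proof}
Each $\mu$ costs at most $C_\delta N_\mu/\mu^2 \le C_\delta n/w$. The last estimate is off by $\mu/4$ or more with probability at most $\delta/N_\mu$, and summing over $\mu$ gives the second claim. Let $\nu(\mu) = \#\{i : |x_i| \ge \mu\}$. Under \eqref{sweep} we have $\sum_\mu \mu^2 \nu(\mu) \ge w/4$. Hence, except with probability $\exp(-\sum_\mu N_\mu \nu(\mu)/n) \le e^{-1/\delta} \le \delta$, there is a $\mu$ whose sample contains an entry of magnitude at least $\mu$. Given the samples, the winner for that $\mu$ has magnitude at least $\mu/2$ and is accepted, except with probability $2\delta$.
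\end{proof}

Sweeps measure one coordinate at a time. With known magnitudes, general measurements gain at most a constant factor, whatever the vector.

\begin{thm} \label{thm:known}
Let $\bv \in \bbR^n$ have $S$ nonzero entries. Over the set of permutations of $\bv$, any procedure has risk at least $1 - C(m\|\bv\|_*^2 + S)/n$.
\end{thm}

The term $S/n$ accounts for a lucky guess. For all our information bounds we embed the experiment in continuous time. Put $\ba(s) = \ba_t$ for $s \in (t-1,t]$, and let $y_t$ be the increment over that interval of
\[
dY(s) = \langle \ba(s), \bx\rangle\, ds + dZ(s),
\]
where $Z$ is a Brownian motion. The data consist of the path $Y$ and the auxiliary randomness. Define
\[
\tau_i(s) = \int_0^s a_i^2, \qquad B_i(s) = \int_0^s a_i \, dZ, \qquad R_i(s) = \max\Big(\sqrt{\tau_i(s)},\ \sup_{s' \le s} |B_i(s')|\Big).
\]
The argument is omitted when $s = D$. Thus $\tau_i$ is the energy spent on coordinate $i$, and $\sum_i \tau_i \le m$. Changing the drift by $d(s)$ gives, by Girsanov's formula, the likelihood ratio process
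\begin{equation} \label{lr}
\exp\Big(\int_0^s d \, dZ - \frac12 \int_0^s d^2\Big).
\end{equation}

\begin{proof}
We may assume that $S \le n/2$ and that $v_1, \dots, v_S$ are the nonzero entries. Let $p$ be a uniform permutation and $x_{p(k)} = v_k$. Fix $k \le S < l$ and condition on $p$. Write $i = p(k)$, $j = p(l)$ and $\mu = |v_k|$, and let $\bx'$ be $\bx$ with the entries $i$ and $j$ exchanged. As functions of the data, $B_i$ and $R_i$ depend on the underlying vector, and we add a prime when that vector is $\bx'$.

Let $\zeta$ be the first time at which $\mu\max(R_i, R_j) = 1$, or $D$ if there is none. By \eqref{lr}, the log-likelihood ratio between $\bx'$ and $\bx$ at time $\zeta$ is at most $4$ in absolute value. Up to that time,
\[
|B_i - B_i'| = \mu \Big|\int a_i (a_j - a_i)\Big| \le 2\sqrt{\tau_i},
\]
so that $R_i(\zeta) \le 3R_i'$. The event $\{\mu R_i(\zeta) = 1\} \cup \{\zeta = D, \ih = i\}$ is determined at time $\zeta$ and contains $\{\ih = i, \mu R_j < 1\}$. Therefore
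\[
\P_\bx(\ih = i, \ \mu R_j < 1) \le e^4 \P_{\bx'}(3\mu R_i' \ge 1) + e^4 \P_{\bx'}(\ih = i).
\]
Now $\bx'$ also comes from a uniform permutation, one that sends $l$ to $i$. Averaging over $p$, we get
\[
\P\big(\ih = p(k), \ \|\bv\|_* R_{p(l)} < 1\big) \le e^4 \P\big(3|v_k| R_{p(l)} \ge 1\big) + e^4 \P(\ih = p(l)).
\]
Summing over $k \le S$, and using \eqref{weak} and Markov's inequality,
\[
\P(x_\ih \ne 0) \le (1 + 9e^4) \|\bv\|_*^2 \E R_{p(l)}^2 + e^4 S \P(\ih = p(l)).
\]
Finally, average over $l > S$ and note that $\sum_i \E R_i^2 \le 5m$ by Doob's inequality.
\end{proof}

Together, Proposition~\ref{prp:sweep} and Theorem~\ref{thm:known} say the following.
\begin{quote}
{\it When $\bx$ has $o(n)$ nonzero entries of known magnitudes, one of them can be found reliably if $\sqrt{m/n}\,\|\bx\|_* \to \infty$, and cannot if $\sqrt{m/n}\,\|\bx\|_* \to 0$.}
\end{quote}

\section{General vectors}
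\label{sec:general}

Suppose now that we only know that $\|\bx\|_* \ge 1$, and write $\log n \approx K^3$. Some octave of magnitudes carries a constant mass, but there are about $K^3$ octaves, and sweeping them all costs $nK^3$. If the total mass exceeds $K$, a full sweep costs only $nK^2$. If not, we group the octaves into $K$ bands. Pooled measurements give the mass of a band to constant accuracy at cost $nK$, and sweeping the heaviest band costs $nK^2$.

\begin{prp} \label{prp:general}
For all $r > 0$ and $\delta \in (0,1)$, there is a procedure with energy at most $C_\delta (n/r^2) (\log n)^{2/3}$ whose risk over $\{\bx \in \bbR^n : \|\bx\|_* \ge r\}$ is at most $\delta$.
\end{prp}

\begin{proof}
Take $r = 1$. It is enough to obtain risk $C\delta$. We may assume that $n$ is large in terms of $\delta$, since otherwise the full sweep with mass $1/2$ will do. Let $K = \lceil (\log_2 n)^{1/3} \rceil$. We run four sweeps, so a zero entry is accepted with probability at most $4\delta$, and it remains to ensure that some entry is accepted. The first is the full sweep with mass $K$, which settles the case $\|\bx\|^2 \ge 2K$. In analyzing the rest of the procedure we assume that $\|\bx\|^2 < 2K$.

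\medskip\noindent{\it Bands.}
Draw $u$ uniformly from $\{0, \dots, K^2-1\}$ and let $\beta_h = 2^{-u-hK^2}$ for $h = 0, \dots, H$, where $H$ is the largest integer with $n\beta_H^2 \ge K^2$. Then $1 \le H \le K/2$. The inner bands are $[\beta_h, \beta_{h-1})$ for $1 \le h \le H$, and the outer bands are $[\beta_0, \sqrt{2K})$ and $[n^{-1/2}, \beta_H)$. The endpoints of each band have ratio at most $2K2^{K^2}$.

Let $k$ attain the maximum defining $\|\bx\|_*$, and let $\mu = |x|_{(k)} \ge n^{-1/2}$. The entries of rank between $k/2$ and $k$ have magnitudes in $[\mu, \sqrt2\mu]$ and mass at least $1/2$. They fall in at most two bands, so some band has mass at least $1/4$.

\medskip\noindent{\it Subsampling.}
Let $U_h$ contain each index independently with probability $\beta_h^2$, and put
\[
Q_h = \beta_h^{-2} \sum_{i \in U_h} x_i^2, \qquad F_h = \sum_{i : |x_i| < \beta_h} x_i^2 .
\]
The $h$th inner band has mass $F_{h-1} - F_h$. A union bound for the large entries and Chebyshev's inequality for the small ones give
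\[
\P\big(|Q_h - F_h| > 1/64 \mid u\big) \le \sum_{i : |x_i| \ge \beta_h} \beta_h^2 + 64^2 \sum_{i : |x_i| < \beta_h} \frac{x_i^4}{\beta_h^2} \le C \sum_{i : x_i \ne 0} x_i^2 \min\Big(\frac{\beta_h^2}{x_i^2}, \frac{x_i^2}{\beta_h^2}\Big).
\]
As $(u,h)$ varies, $\beta_h$ runs through distinct powers of two. Summing over $h$ and averaging over $u$ therefore gives at most $C\|\bx\|^2/K^2 \le C/K$. Also, $|U_h| > 2n\beta_h^2$ has probability at most $K^{-2}$, by Chebyshev's inequality. So, except with probability $C/K \le \delta$, we have for all $h$
\begin{equation} \label{good}
|Q_h - F_h| \le 1/64, \qquad Q_h \le 3K, \qquad |U_h| \le 2n\beta_h^2 .
\end{equation}
We condition on $u$ and the $U_h$'s, and assume \eqref{good}.

\medskip\noindent{\it Weighing the bands.}
Let $\lambda = \sqrt{K}/\beta_h$. Measure with $\lambda\be_i$ for each $i \in U_h$, and collect the results in a vector $\by = \lambda\bx_{U_h} + \bz$ supported on $U_h$. Then measure with $\lambda\by$. The outcome is
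\[
\lambda^2\|\bx_{U_h}\|^2 + \lambda\langle \bz, \bx_{U_h}\rangle + z' \ \sim\ \cN(KQ_h, \ KQ_h + 1).
\]
Divided by $K$, this is an unbiased estimate of $Q_h$ with variance at most $4$. Its expected energy is $\lambda^2(2|U_h| + KQ_h) \le 7Kn$. Apply Lemma~\ref{lem:me} to the $H$ numbers $Q_{h-1} - Q_h$, with $\sigma^2 = 8$ and $\eps = 1/16$. The expected energy is at most $C_\delta K^2 n$. We abandon this step rather than spend more than $1/\delta$ times that amount, which happens with probability at most $\delta$. If some inner band has mass at least $1/4$, then, except with probability $2\delta$, the selected one has mass at least $1/4 - 1/16 - 4/64 = 1/8$.

The other three sweeps are over the selected band and the two outer bands, with $w = 1/8$. They cost at most $C_\delta nK^2$, and one of them satisfies \eqref{sweep}.
\end{proof}

The exponent $2/3$ is optimal, even for nonnegative vectors.

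\begin{thm} \label{thm:general}
Let $\theta = mr^2/(n(\log n)^{2/3})$. Over $\{\bx \in [0,\infty)^n : \|\bx\|_* \ge r\}$, any procedure has risk at least $1 - C\theta^{1/3} - o(1)$.
\end{thm}

The hard vectors start from a background with the same mass in every octave, and gather the mass of $K^2$ consecutive octaves into one. At other scales this change is invisible. At its own scales it is hidden by the many smaller entries, which act as a Gaussian vector would. The difficulty is that an adaptive procedure need not assign its measurements to scales. We make this assignment for it, coordinate by coordinate, according to the energy each has received.

Let $\phi(u) = \min(u^{3/2}, u^{3/4})$, and define the {\em load} at level $j \in \mathbb{Z}$ as
\[
\Lambda_j = \frac{4^j}{n} \sum_i \phi(4^{-j}\tau_i).
\]
As a function of time, the load is observable, continuous and nondecreasing. For an interval $I$, let $\tau_i^I$ be the length of $[0,\tau_i] \cap I$. Summing two geometric series, and using $\phi(1/4) = 1/8$, we get respectively
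\begin{equation} \label{loads}
\sum_j \Lambda_j \le 6m/n, \qquad \sum_i \tau_i^{[4^{j-1}, 4^j)} \le 8n\Lambda_j .
\end{equation}

We also run the procedure on {\em generalized vectors}, whose entries $x_i(\cdot)$ are step functions of the energy received so far. The drift of $Y$ is then $\sum_i a_i(s)\, x_i(\tau_i(s))$. Let
\[
B_i^I = \int a_i(s) \, 1\{\tau_i(s) \in I\} \, dZ(s),
\]
a martingale with quadratic variation $\tau_i^I$. By \eqref{lr}, adding $h1_I$ to the $i$th entry multiplies the likelihood by $\exp(hB_i^I - h^2\tau_i^I/2)$. A {\em source} of mass $w$ is a random generalized vector with i.i.d.~entries, of one of two kinds:
\begin{itemize}
\item $\sP(w,j)$ has constant entries $2^{-j}(\xi_i - \E\xi_i)$, where $\xi_i$ is Poisson with mean $w4^j/n$;
\item $\sG(w,I)$ has entries $g_i 1_I$, where $g_i \sim \cN(0, w/n)$.
\end{itemize}
Different sources are always independent. We use two operations {\em at level $j$}. {\em Smoothing} replaces $\pm\sP(w,j)$ with $\sG(w,[0,4^j))$. {\em Cutting} replaces $\sG(w,I)$ with $\sG(w, I \cap [0,4^j)) + \sG(w, I \cap [4^j,\infty))$.

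The next three lemmas also apply to procedures that are halted at a stopping time, after which $\ba(s) = 0$. The first is the invariance principle.

\begin{lem} \label{lem:replace}
Consider the sum of a fixed vector and finitely many sources. Smooth or cut some of the sources, the $q$th having mass $w_q$ and being operated on at level $j_q$. If the procedure always satisfies $\sum_q w_q \Lambda_{j_q} \le \eta$, the law of the data changes by at most $C\eta$ in total variation.
\end{lem}

\begin{proof}
Fix an event $\Omega$ and let $f(\bx) = \P_\bx(\Omega)$, on the finite-dimensional space of generalized vectors with the relevant breakpoints. By \eqref{lr} and $\tau_i \le m$, the function $f$ is smooth with bounded derivatives. For $\lambda \in [0,1]$, let $X_\lambda$ be the sum of the untouched part, the old sources with masses $\lambda w_q$, and the new sources with masses $(1-\lambda)w_q$. A source is a L\'evy process in its mass. Hence $\frac{d}{d\lambda}\E f(X_\lambda) = \E \Delta f(X_\lambda)$, where $\Delta$ is the generator of the old sources minus that of the new ones. It suffices to show that, for every $\bx$,
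\begin{equation} \label{generator}
|\Delta f(\bx)| \le C\sum_q w_q \E_\bx \Lambda_{j_q}.
\end{equation}

Fix a source, with mass $w$ and level $j$, and a coordinate $i$. Put $u = 4^{-j}\tau_i$ and $\bar\phi = \E_\bx\phi(u)$. Let $b'$ and $b''$ be $2^{-j}B_i^{I \cap [0,4^j)}$ and $2^{-j}B_i^{I \cap [4^j,\infty)}$, where $I = [0,\infty)$ in the case of smoothing, and let $b = b' + b''$. Differentiating \eqref{lr}, we find that this source and coordinate contribute $(w4^j/n)\E_\bx[1_\Omega \Gamma]$ to $\Delta f(\bx)$, where
\[
\Gamma = b'b'' \ \text{ for cutting}, \qquad
\Gamma = e^{b - u/2} - 1 - b - \tfrac12\big(b'^2 - u \wedge 1\big) \ \text{ for smoothing}.
\]
(For $-\sP(w,j)$, change the signs of $b, b', b''$.) So \eqref{generator} follows once we show that $\E_\bx|\Gamma| \le C\bar\phi$.

The Burkholder--Davis--Gundy inequality \cite[Chapter IV]{RY} states that $\E\sup|M|^p \le C_p \E\langle M\rangle^{p/2}$ for $p > 0$ and any continuous martingale $M$ started at zero. With suprema over time, it gives
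\begin{equation} \label{bdg}
\E_\bx \sup|b'|^3 \le C\E_\bx (u \wedge 1)^{3/2} \le C\bar\phi, \qquad \E_\bx|b''|^{3/2} \le C\E_\bx (u-1)_+^{3/4} \le C\bar\phi .
\end{equation}
Since $|b'b''| \le |b'|^3 + |b''|^{3/2}$, this takes care of cutting.

For smoothing, let $\cB = \{R_i \ge 2^j\} = \{u \ge 1\} \cup \{\sup|b'| \ge 1\}$. By optional stopping when $R_i$ reaches $2^j$, and then by Markov's inequality and \eqref{bdg},
\begin{equation} \label{exit}
\E_\bx\big[e^{b-u/2} 1_\cB\big] \le e\P_\bx(\cB) \le C\bar\phi .
\end{equation}
The other terms of $\Gamma$ are bounded by $C(1 + |b'|^3 + |b''|^{3/2})$, so $\E_\bx[|\Gamma| 1_\cB] \le C\bar\phi$. Outside $\cB$ we have $b = b'$, $|b| < 1$ and $u < 1$, and a Taylor expansion gives $|\Gamma| \le C(|b'|^3 + \phi(u))$. This again has expectation at most $C\bar\phi$.
\end{proof}

The second lemma says that a Gaussian source is harder to notice on top of a larger one, even with adaptive measurements.

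\begin{lem} \label{lem:scale}
Let $X_w = X + \sum_q \sG(w, I_q)$, where the sum is finite and $X$ is independent of it. If the procedure always satisfies $\sum_{q}\sum_i \tau_i^{I_q} \le n\kappa$, then the laws of the data under $X_w$ and $X_{w'}$ are within $\sqrt{\kappa}\, |\sqrt{w} - \sqrt{w'}|$ in total variation.
\end{lem}

\begin{proof}
Condition on $X$. Let $\bb = (B_i^{I_q})_{i,q}$ and let $\bM$ be its quadratic covariation matrix, so that $\tr\bM \le n\kappa$. Put $v = w/n$ and $\bH = (\bI + v\bM)^{-1}$. By \eqref{lr}, the likelihood ratio of $X_w$ to $X$ is
\[
L_v = \int e^{\bh^T\bb - \bh^T\bM\bh/2} \, \cN(0, v\bI)(d\bh) = (\det\bH)^{1/2} \exp\big(v\,\bb^T\bH\bb/2\big).
\]
The score $\psi = \partial_v \log L_v$ satisfies
\[
\psi = \tfrac12\bb^T\bH^2\bb - \tfrac12\tr(\bM\bH), \qquad
\partial_v\psi = -\bb^T\bM\bH^3\bb + \tfrac12\tr(\bM^2\bH^2).
\]
For $v > 0$, the integral form of $L_v$ allows us to differentiate $\E_X L_v = 1$ twice. Thus, under $X_w$, we have $\E\psi = 0$ and $\E\psi^2 = -\E\partial_v\psi$. Since $v\bM\bH \preceq \bI$,
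\[
\E\psi^2 \le v^{-1}\E\,\bb^T\bH^2\bb = v^{-1}\E\tr(\bM\bH) \le n\kappa/v .
\]
The total variation distance is at most the integral of $\frac12\E|\psi| \le \frac12\sqrt{n\kappa/v}$ between $w/n$ and $w'/n$, which is the stated bound. The case of zero mass follows by continuity.
\end{proof}

The third lemma says that finding an entry requires load at its level. By a {\em Poisson term} of mass $w$ at level $j$ we mean the uncentered version $(2^{-j}\xi_i)_i$ of $\sP(w,j)$. Its entries have mean $w2^j/n$.

\begin{lem} \label{lem:catch}
If $\bx$ is a sum, with fixed signs, of independent Poisson terms with masses $w_q$ and levels $j_q$, then
\[
\P(x_\ih \ne 0) \le C\sum_q w_q \big(\E\Lambda_{j_q} + 4^{j_q}/n\big).
\]
\end{lem}

\begin{proof}
A Poisson variable satisfies $\E[\xi g(\xi)] = \E[\xi] \E[g(\xi+1)]$. Therefore
\[
\P(x_\ih \ne 0) \le \sum_{q,i} \E\big[\xi_{q,i} 1\{\ih = i\}\big] = \sum_{q,i} \frac{w_q4^{j_q}}{n} \E \P_{\bx \pm 2^{-j_q}\be_i}(\ih = i).
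\]
In the notation of \eqref{exit}, the last probability equals $\E_\bx[e^{b-u/2}1\{\ih = i\}]$. Splitting according to $\cB$, we see that it is at most $e\P_\bx(\ih = i) + C\bar\phi$. Sum over $i$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $r = 1/2$ and $n$ large, and let $T = m/n$. Let $K$ be the largest integer such that $J = K^3$ satisfies $4^{4J} \le \sqrt{n}$. At the cost of a constant factor we may redefine $\theta = T/K^2$, and we may assume that $\theta \le 1$. Put $\eta = \theta^{2/3} \ge \theta$.

\medskip\noindent{\it The priors.}
Under $\pi_0$, the vector $\bx$ is a sum of Poisson terms of mass $K^{-2}$, one at each level $j \in (J, 4J]$. For an integer $c \in (J, 2J]$, let $\cW = \{c+1, \dots, c+K^2\} \subset (J, 3J]$. The prior $\pi_c$ is obtained from $\pi_0$ by deleting the terms with levels in $\cW$, adding a term of mass $1$ at level $c$, and adding at level $4J$ a term of mass
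\[
w^+ = 2^{-4J}\Big(K^{-2}\sum_{j \in \cW} 2^j - 2^c\Big), \qquad 0 < w^+ \le 2^{-J} \le K^{-2}.
\]
This last term gives $\pi_c$ the same mean as $\pi_0$. Under $\pi_c$ the vector is nonnegative, and with probability $1 - o(1)$ at least $4^c/4$ of its entries are at least $2^{-c}$, in which case $\|\bx\|_* \ge 1/2$.

\medskip\noindent{\it Choosing the level.}
Let
\[
V_c = K\Lambda_c + K^{-1}\sum_{j \in \cW}\Lambda_j .
\]
By \eqref{loads}, $\sum_c V_c \le 12KT$. So we can fix $c$ with $\E_{\pi_0} V_c \le 12KT/J = 12\theta$. Halt the procedure as soon as $V_c$ reaches $\eta$, and let it return an arbitrary index in that case. Under $\pi_0$, halting has probability at most $12\theta/\eta = 12\theta^{1/3}$. The halted procedure always satisfies $V_c \le \eta$. Consequently, for the terms of either prior,
\begin{equation} \label{total}
\sum_q w_q\Lambda_{j_q} \le \Lambda_c + 2K^{-2}\sum_j\Lambda_j \le \eta + 12\theta \le 13\eta .
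\end{equation}

\medskip\noindent{\it Comparing the priors.}
We claim that, for the halted procedure, the laws of the data under $\pi_0$ and $\pi_c$ are within $C\theta^{1/3}$ in total variation. Write each prior as the common mean plus sources $\sP(w_q,j_q)$. We transform them in four steps, recording the cost in total variation.

\begin{enumerate}
\item Smooth all sources. By Lemma~\ref{lem:replace} and \eqref{total}, this costs $C\eta$. Then remove the source of mass $w^+$. By Lemma~\ref{lem:scale} with $\kappa = T$, this costs $\sqrt{Tw^+} \le \sqrt\theta$. The two priors now differ only in that $\pi_0$ contains $\sG(K^{-2}, [0,4^j))$ for $j \in \cW$, while $\pi_c$ contains $\sG(1,[0,4^c))$.

\item Cut at level $c$ these $K^2$ sources of $\pi_0$. In both priors, also cut at level $c$ the $J$ sources $\sG(K^{-2},[0,4^l))$ with $l \in (3J,4J]$, which we call the masks. The total mass involved is at most $K+1$, so this costs $C\eta$, because $K\Lambda_c \le \eta$. The lower pieces of the sources indexed by $\cW$ add up to a $\sG(1,[0,4^c))$. The only remaining difference is that $\pi_0$ contains $\sG(K^{-2},[4^c,4^j))$ for $j \in \cW$.

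\item In both priors, assign $K$ of the $K^3$ masks to each $j \in \cW$, and cut their upper pieces at level $j$. A mass of $K^{-1}$ is cut at each $j$, so this costs $C\eta$, because $K^{-1}\sum_{j \in \cW}\Lambda_j \le \eta$. Both priors now have the form
\[
X + \sum_{j \in \cW}\sG(w, [4^c, 4^j)),
\]
with the same law for $X$, and with $w = K^{-1} + K^{-2}$ for $\pi_0$ and $w = K^{-1}$ for $\pi_c$.

\item By \eqref{loads},
\[
\sum_{j \in \cW}\sum_i \tau_i^{[4^c,4^j)} \le K^2 \cdot 8n\sum_{j \in \cW}\Lambda_j \le 8nK^3\eta .
\]
The two values of $\sqrt{w}$ differ by at most $K^{-3/2}/2$. By Lemma~\ref{lem:scale}, passing from one to the other costs $\sqrt{2\eta} = \sqrt2\,\theta^{1/3}$.
\end{enumerate}

This proves the claim, so halting has probability at most $C\theta^{1/3}$ under $\pi_c$ as well. By Lemma~\ref{lem:catch} and \eqref{total}, the halted procedure succeeds under $\pi_c$ with probability at most $C\eta + C/\sqrt{n}$. The original procedure agrees with it unless halting occurs, and therefore succeeds with probability at most $C\theta^{1/3} + o(1)$. We conclude with \eqref{bayes}.
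\end{proof}

In the minimax sense, Proposition~\ref{prp:general} and Theorem~\ref{thm:general} amount to the following.
\begin{quote}
{\it A nonzero entry of an unknown vector $\bx$, nonnegative or not, can be found reliably if $\sqrt{m/n}\,\|\bx\|_*/(\log n)^{1/3} \to \infty$, and cannot if $\sqrt{m/n}\,\|\bx\|_*/(\log n)^{1/3} \to 0$.}
\end{quote}

\section{Vectors with a common unknown magnitude}
\label{sec:flat}

The information bounds in \cite{AC} concern vectors with $S$ nonzero entries, all equal to $\mu$ or all equal to $\pm\mu$. For these, $\|\bx\|_*^2 = \|\bx\|^2 = S\mu^2$. Let $\cF^+(r)$ and $\cF^\pm(r)$ be the sets of all such vectors, with any $S$ and $\mu > 0$ satisfying $S\mu^2 \ge r^2$. Here there is no background to hide in, and the two detection schemes of \cite{AC} can be used to find the scale. The constant vector reveals $S\mu$. A random vector on a random subset tells whether that subset meets the support.

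\begin{prp} \label{prp:flat}
Risk at most $\delta$ can be achieved over $\cF^+(r)$ with energy $C_\delta n/r^2$, and over $\cF^\pm(r)$ with energy $C_\delta (n/r^2)\log\log n$.
\end{prp}

\begin{proof}
Again we take $r = 1$ and aim for risk $C\delta$.

\medskip\noindent{\it Positive entries.}
Since $S\mu \ge 1$, one measurement with $2\delta^{-1/2}{\bf 1}$, suitably rescaled, gives a number $s$ that lies in $[S\mu/3, S\mu]$ with probability at least $1-\delta$. If $s \le 0$ we give up. Otherwise, let $\alpha_l = 4^l/(3s)$ and $w_l = 4^l/144$, and run $\Sweep(\alpha_l,\alpha_l,w_l)$ for every integer $l \ge 0$ such that $w_l/\alpha_l^2 = s^2/4^{l+2}$ lies in $[1/144, n]$. The bounds of Proposition~\ref{prp:sweep} on the energy and on the probability of accepting a zero entry are geometric in $l$, with sums at most $C_\delta n$ and $2\delta$.

Consider the $l$ with $4^l \le S\mu^2 < 4^{l+1}$. Then $\mu/12 \le \alpha_l \le \mu$, so $S\alpha_l^2 \ge w_l$, and $S/144 \le w_l/\alpha_l^2 \le S$. This sweep is therefore run, and it satisfies \eqref{sweep}.

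\medskip\noindent{\it Arbitrary signs.}
To {\em query} $k \in \{1, 100, 100^2, \dots\} \cap [1,n]$, we measure with $a_i = 100\sqrt{k}\,\xi_i g_i$, where the $\xi_i$'s are Bernoulli$(1/k)$ and the $g_i$'s standard normal, all independent. The expected energy is $10^4n$. The answer is ``high'' if $|y| > 3$. If $S \le k/100$, this answer has probability at most $0.02$. If $S \ge 100k$, then with probability at least $0.96$ at least $S/(2k)$ nonzero entries have $\xi_i = 1$. Given such $\xi_i$'s, $y$ is normal with variance at least $5000$. So in this case ``high'' has probability at least $0.9$.

Let $k^*$ be the largest grid point not exceeding $S$, and call $k^*$ and $100k^*$ good. Give every grid point weight one, and repeat the following $N$ times. Query a weighted median $k$. If the answer is ``high'', halve the weights of the points $\le k$, and otherwise halve those of the points $\ge k$. Each round multiplies the total weight by at most $3/4$, so the final weight $\omega$ of $k^*$ is at most $(1 + \log n)(3/4)^N$. A query at a point that is not good halves the weight of $k^*$ with probability at most $0.1$. Hence, if $\Omega$ is the event that no good point is queried, then $\E[1_\Omega/\omega] \le 1.1^N$, and
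\[
\P(\Omega) \le (1 + \log n)\, 0.825^N \le \delta
\]
for some $N \le C_\delta\log\log n$. Capping the energy of the queries at $10^4nN/\delta$ adds at most $\delta$ to the risk.

Finally, for each distinct $k$ that was queried, run $\Sweep(\alpha,\alpha,10^{-4})$ with $\alpha = (100k)^{-1/2}$. This costs $C_\delta nN$ and accepts a zero entry with probability at most $\sum_k \delta k/(100n) \le \delta$. A good $k$ has $k/100 \le S \le 100k$, so $\mu \ge S^{-1/2} \ge \alpha$ and $S\alpha^2 \ge 10^{-4}$, which is \eqref{sweep}.
\end{proof}

The first bound is optimal by Theorem~\ref{thm:known}. The second is optimal too, so the bisection over scales cannot be avoided.

\begin{thm} \label{thm:flat}
Let $\theta = mr^2/(n\log\log n)$. Over $\cF^\pm(r)$, any procedure has risk at least $1 - C\theta - o(1)$.
\end{thm}

\begin{proof}
Take $r = 1/2$ and $n$ large. We may assume that $T = m/n \le \log\log n$. Let $J$ be the largest integer with $4^{2J} \le n^{1/3}$, and let $\eta = J^{-1/2}$. Run the procedure on $\sG(1,[0,\infty))$. By \eqref{loads}, there is an integer $c \in (J,2J]$ with $\E\Lambda_c \le 6T/J$. Halt the procedure when $\Lambda_c$ reaches $\eta$, which under this source has probability at most $6T\eta$.

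Let $X = \sG(1,[0,4^c))$ and $X' = \sG(1,[4^c,\infty))$, and let $p$ and $q$ be the halting probabilities under $X$ and under $X + X'$. Cutting at level $c$, we get $q \le (6T + C)\eta$ from Lemma~\ref{lem:replace}. In particular, $\log(1/q) \ge \frac13\log\log n$.

We bound the Kullback--Leibler divergence of the law of the data under $X$ from its law under $X + X'$ by the argument of \cite{AC}. By joint convexity and \eqref{lr}, it is at most
\[
\frac12\E\int\Big(\sum_i a_i(s)\, g_i \, 1\{\tau_i(s) \ge 4^c\}\Big)^2 ds \le \frac{T}2,
\]
because here the data are generated under $X$ and are independent of the values $g_i \sim \cN(0,1/n)$ of $X'$. Restricting to the halting event gives $p\log(1/q) \le T/2 + \log 2$, so that $p \le C\theta + o(1)$.

Now let $\bx$ be the difference of two independent Poisson terms of mass $1/2$ at level $c$. The probability that some coordinate receives two or more Poisson counts is at most $4^{2c}/n = o(1)$, and the total count is at least $4^c/4$ with probability $1 - o(1)$. So $\bx \in \cF^\pm(1/2)$ with probability $1 - o(1)$. The means cancel, and smoothing turns $\bx$ into $X$. Under this prior, halting therefore has probability at most $p + C\eta$, by Lemma~\ref{lem:replace}. The halted procedure succeeds with probability $o(1)$, by Lemma~\ref{lem:catch}. We conclude with \eqref{bayes}.
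\end{proof}

For these classes, the signs make a difference.
\begin{quote}
{\it With $S$ and $\mu$ unknown, a nonzero entry can be found reliably if $(m/n)S\mu^2/\log\log n \to \infty$, and cannot if this ratio tends to zero. For positive entries, the same holds without the factor $\log\log n$.}
\end{quote}

\section{Discussion}
\label{sec:discussion}

In all three settings, the nonzero entry is finally identified by measuring coordinates one at a time. Pooled measurements serve only to decide what size of entry to look for, and our information bounds show that nothing more is to be gained from them, up to constant factors.

\subsection{Measurements of bounded norm}

The basic model of \cite{AC} allows $m$ measurements of norm at most one. It is a special case of \eqref{model}, so our three theorems apply to it. Conversely, a measurement of energy $\rho$ can be simulated by $\lceil\rho\rceil$ measurements of norm at most one. A sweep takes at most $C_\delta n\beta^2/w$ measurements. It follows that the procedures for known and for common magnitudes take at most $C_\delta n$, and that of Proposition~\ref{prp:general} at most $C_\delta n(\log n)^{1/3}$. The table of Section~\ref{sec:intro} therefore holds in the basic model too, as long as the target value of $\|\bx\|_*$ is bounded.

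\subsection{A comparison with detection}

Detection benefits greatly from nonnegativity and loses nothing when the magnitudes are unknown. For finding an entry of a general vector, it is the other way around. The two tasks can also be compared in the same norm. The full sweep finds a nonzero entry of any $\bx$ with $\|\bx\| \ge r$ using energy $C_\delta (n/r^2)\log n$. This order is optimal, by Theorem~\ref{thm:known} applied to a vector with $v_k \propto k^{-1/2}$ for $k \le \sqrt{n}$ and zeros elsewhere, for which $\|\bv\|^2/\|\bv\|_*^2$ is of order $\log n$. In terms of the Euclidean norm, then, backing up an alarm costs a factor of order $\log n$ more than raising it.

\subsection{Possible improvements}

We have not optimized the constants or the dependence on $\delta$. Nor have we tried to keep the number of measurements small, and we do not know whether the same energies can be attained with a number of measurements that is polylogarithmic in $n$. Such procedures would extend the upper bounds, in the model with bounded norms, to strong signals, for which $m$ is much smaller than $n$.

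\end{document}
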